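\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A necessary and sufficient condition for the strong law of large numbers
in multiple testing Normal means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Doerge proved a strong law of large numbers (SLLN) for the number of
rejections, the number of false rejections and the false discovery proportion of
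$m$ dependent Normal tests. Their theorem allows arbitrary means and requires the
average absolute correlation $\varpi_m$ to decay like a power of $m$. We
determine exactly which correlation matrices give its conclusion. The SLLN holds
for all means if and only if, whenever a fixed positive fraction of the
standardized noise variables is selected from each dyadic block, some
deterministic convex combinations of the selected variables tend to zero almost
surely. This is equivalent to a metric condition on the correlation matrix, and
the law is then uniform in the rejection threshold. It follows that
$\varpi_m=o(1/\log\log m)$ is sufficient, and we show that
$\varpi_m=O(1/\log\log m)$ is not. For stationary noise, the law holds for all
means if and only if the first $\lceil\log\log m\rceil$ principal components
explain a vanishing fraction of the total variance. The classification extends to
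factor-adjusted tests.
\end{abstract}

\section{Introduction}

In the Normal means problem one observes jointly Normal statistics
$\zeta_1,\ldots,\zeta_m$ and tests whether each has mean zero. The asymptotic
analysis of a multiple testing procedure (MTP) often starts from the assumption
that the numbers of rejections and of false rejections obey a strong law of large
numbers (SLLN); see \citet{STS}. Let $\bR_m=(\rho_{ij})_{i,j\le m}$ be the
correlation matrix of the statistics, and put
\[
\varpi_m=m^{-2}\|\bR_m\|_1=m^{-2}\sum_{i,j\le m}|\rho_{ij}|.
\]
Theorem 1 of \citet{CD} gives this SLLN, for any means and any fixed threshold,
when $\varpi_m=O(m^{-\delta})$ for some $\delta>0$. They call this condition a
principal correlation structure (PCS). They also obtain the SLLN for the false
discovery proportion (FDP) when the proportion of true nulls stays away from zero.

Chen and Doerge ask which types of dependence permit the SLLN for the marginal
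MTP, which permit it for the conditional MTP, and whether a single quantity
characterizes such dependence. PCS is a sufficient condition, and they describe
their answers as partial. We give a condition that is also necessary.

\subsection{Main contributions}

We introduce the notion of a ``diversifiable correlation structure (DCS)'',
defined in \eqref{eqDCS} from the correlation matrix alone. Our main result,
Theorem~\ref{thmMain}, says that DCS is equivalent to the validity, for all
means, of the SLLN for the number of rejections. It is also equivalent to the
SLLN for the FDP. No stationarity, sign or rank assumption is made. Moreover, if
either law holds for all means at one threshold, then the laws for the numbers
of rejections and false rejections hold uniformly over all thresholds.

Two explicit criteria follow. Theorem~\ref{thmSeries} replaces the polynomial
rate of PCS by
\[
\varpi_m=o(1/\log\log m),
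\]
and Proposition~\ref{propFail} shows that this rate is optimal.
Theorem~\ref{thmStat} shows that a stationary sequence has DCS exactly when the
$\lceil\log\log m\rceil$ largest eigenvalues of $\bR_m$ sum to $o(m)$. This can
happen with $\varpi_m$ tending to zero arbitrarily slowly, so no upper bound on
$\|\bR_m\|_1$ characterizes the SLLN. Finally, Theorem~\ref{thmCond} treats the
triangular arrays of conditional testing, without a homogeneity condition on the
rows.

\subsection{Related work}

The weak law is well understood. For standard Normal variables, \citet{AS} showed
that the empirical distribution function converges in $L_2$ to the Normal one if
and only if $\varpi_m\to0$, and \citet{Hou} showed that the convergence is then
uniform, in probability. For general arrays, \citet{KS} relate asymptotic
independence to the convergence of empirical distributions along all subarrays
of a given density. The quantifier over means plays a similar part here.

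For the strong law under general Normal dependence, the results we know of are
sufficient conditions. The variance bound of \citet{CD} and the theorem of
\citet{Lyons} that they use give the law at a fixed threshold whenever
$\sum_m\varpi_m/m<\infty$. For zero means, \citet{Hou} proved the uniform law when
$\sum_k\varpi_{\lfloor q^k\rfloor}^{1/3}<\infty$ for all $q>1$, and pointed out
that this condition, unlike the one for the weak law, is only sufficient.
\citet{HS} sharpened the underlying moment bound. Both summability conditions
fail for $\varpi_m\asymp1/\log m$, and both imply the condition of
Theorem~\ref{thmSeries}.

Our proofs borrow several ideas. Dyadic blocks and exponential series of the form
\eqref{eqSeries} go back to the strong law of \citet{Prok} for independent
variables. The metric form of DCS rests on the majorizing measure theorem of
Fernique and \citet{Tal}. The proof of sufficiency combines the Gaussian rotation
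of Maurey and Pisier \citep{Pisier} with Stein's equation. The proof of necessity
splits a Gaussian measure into uniformly log-concave pieces with controlled
means, a device used by \citet{HST} in their work on Talagrand's convexity
conjecture.

\subsection{Organization of article}

Section~\ref{secModel} sets up the testing procedures and defines DCS.
Section~\ref{secResults} contains the classification and its consequences.
Section~\ref{secExamples} gives examples, and Section~\ref{secDisc} discusses the
scope of the results. Short proofs follow their statements, and the longer ones
are in Appendix~\ref{secProofs}.

\section{Multiple testing Normal means}\label{secModel}

We write $\phi$ and $\Phi$ for the standard Normal density and distribution
function, and $\bar\Phi=1-\Phi$. The p-value of a standardized statistic $x$ is
$p(x)=\bar\Phi(x)$ for one-sided tests and $p(x)=2\bar\Phi(|x|)$ for two-sided
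tests. One of the two forms is fixed throughout, and all results hold for both.
Correlation matrices may be singular.

\subsection{Marginal multiple testing}

Let $\zeta_i=\mu_i+\sigma_iZ_i$ for $i\ge1$, where $\sigma_i>0$ and $(Z_i)$ is a
centered, jointly Normal sequence with unit variances and correlation matrix
$\bR=(\rho_{ij})$. The sequence of means $\bmu=(\mu_i)$ is deterministic. Put
$\theta_i=\mu_i/\sigma_i$ and $p_i=p(\theta_i+Z_i)$. The marginal MTP with
threshold $t\in[0,1]$ rejects the hypothesis $\mu_i=0$ when $p_i\le t$. Define
\[
R_m(t)=\sum_{i\le m}1_{\{p_i\le t\}},\qquad
V_m(t)=\sum_{i\le m,\ \mu_i=0}1_{\{p_i\le t\}},\qquad
\FDP_m(t)=\frac{V_m(t)}{R_m(t)\vee1},
\]
and $\FDR_m(t)=\E\,\FDP_m(t)$. Let $\pi_{0,m}$ be the proportion of zeros among
$\mu_1,\ldots,\mu_m$.

\subsection{Conditional multiple testing}\label{secCond}

In conditional testing \citep{FHG,CD} the statistics are decomposed, for each $m$,
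as
\[
\zeta_{i,m}=\mu_{i,m}+\eta_{i,m}+v_{i,m},\qquad i\le m,
\]
where the principal vector $\bfeta_m$ and the minor vector $\mathbf v_m$ are
independent centered Normal vectors. We assume that the whole array $(v_{i,m})$
is jointly Normal, with standard deviations $\sigma_{i,m}>0$. The conditional MTP
uses the p-values $p(\zeta_{i,m}/\mathrm{sd}(\zeta_{i,m}))$, and the adjusted
conditional MTP uses $p((\zeta_{i,m}-\eta_{i,m})/\sigma_{i,m})$. For either
procedure we denote the two counts by $R_m(t|\bfeta)$ and $V_m(t|\bfeta)$, and
expectation over $\mathbf v_m$ with $\bfeta_m$ fixed by $\E_{\mathbf v}$.

\subsection{Diversifiable correlation structure}

A \emph{blocked array} is a centered, jointly Normal family $Z=(Z_i)_{i\in I}$
with unit variances and correlation matrix $\bR$, together with a partition of
$I$ into a sequence of finite nonempty blocks $B_k$. For the marginal MTP we
always use the dyadic blocks
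\[
B_k=\{2^k,\ldots,2^{k+1}-1\},\qquad k\ge0.
\]
For conditional testing, the blocks are the rows of $(v_{i,m}/\sigma_{i,m})$.

For $\eps\in(0,1]$, an \emph{$\eps$-selection} is a deterministic sequence of sets
$A_k\subset B_k$ with $|A_k|\ge\eps|B_k|$. Let $\Delta(A)$ be the set of
probability vectors supported on $A$. For a finitely supported vector $a$, write
$Z(a)=\sum_ia_iZ_i$ and $\|a\|_{\bR}=(a^\top\bR a)^{1/2}$. For a finite set $T$ of
such vectors, let
\[
\gamma(T)=\inf_{\nu}\max_{a\in T}\int_0^\infty
\sqrt{\log\frac1{\nu\{b\in T:\|a-b\|_{\bR}\le u\}}}\;du,
\]
where $\nu$ ranges over the probability measures on $T$. Define
\begin{equation}\label{eqGamma}
\Gamma_n(\eps)=\sup_{N\ge n}\ \sup_{(A_k)}\ \inf_{a_k\in\Delta(A_k)}
\gamma(\{0,a_n,\ldots,a_N\}),
\end{equation}
the second supremum being over $\eps$-selections. We say that the array has a
\emph{diversifiable correlation structure} (DCS) if
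\begin{equation}\label{eqDCS}
\lim_{n\to\infty}\Gamma_n(\eps)=0\qquad\text{for every }\eps\in(0,1].
\end{equation}

The majorizing measure theorem \citep{Tal} states that
$C^{-1}\gamma(T)\le\E\max_{a\in T}Z(a)\le C\gamma(T)$ for a universal constant
$C$. So \eqref{eqDCS} is unchanged if $\Gamma_n$ is replaced by
\begin{equation}\label{eqGammaStar}
\Gamma_n^*(\eps)=\sup_{N\ge n}\ \sup_{(A_k)}\ \min_{a_k\in\Delta(A_k)}
\E\max\{0,Z(a_n),\ldots,Z(a_N)\},
\end{equation}
which is nonincreasing in $n$. We use only $\Gamma_n^*$ from now on. The next
lemma explains the name: within any selection, the noise can be averaged away.

\begin{lemma}\label{lemDCS}
A blocked array has DCS if and only if, for every $\eps\in(0,1]$ and every
$\eps$-selection $(A_k)$, there are deterministic $a_k\in\Delta(A_k)$ with
$Z(a_k)\to0$ almost surely (a.s.). If DCS fails, there are $\eps,c>0$, an
$\eps$-selection $(A_k)$ and disjoint finite intervals of integers
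$K_1,K_2,\ldots$ such that
\begin{equation}\label{eqBad}
\E\max_{k\in K_j}Z(a_k)^+\ge c
\qquad\text{for all $j$ and all choices of }a_k\in\Delta(A_k).
\end{equation}
\end{lemma}

\begin{proof}
Assume DCS, and choose $n_1<n_2<\cdots$ with $\Gamma^*_{n_j}(\eps)\le2^{-j}$.
Given a selection, take minimizing weights on each interval $[n_j,n_{j+1})$. By
symmetry, $\E\max_{n_j\le k<n_{j+1}}|Z(a_k)|\le2^{1-j}$. These bounds are
summable, so $Z(a_k)\to0$ a.s.

If DCS fails, then for some $\eps,c>0$ we have $\Gamma_n^*(\eps)>c$ for all $n$.
By \eqref{eqGammaStar} we can choose the intervals $K_j$ one after another,
together with sets $A_k$ for $k\in K_j$, so that \eqref{eqBad} holds. Put
$A_k=B_k$ for the other $k$. Suppose $Z(a_k)\to0$ a.s.\ for some
$a_k\in\Delta(A_k)$. An a.s.\ bounded Gaussian sequence has an integrable
supremum \citep[Section 3.1]{LT}, so $\E\sup_{k\ge n}|Z(a_k)|\to0$ by dominated
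convergence. This contradicts \eqref{eqBad}.
\end{proof}

\section{SLLN for Normal means problem under dependence}\label{secResults}

We recall our tools in Section~\ref{secTools} and compare counts with linear
statistics in Section~\ref{secCompare}. The marginal and conditional procedures
are treated in Sections~\ref{secMarg} and \ref{secCondSLLN}.

\subsection{Stein's equation and Gaussian inequalities}\label{secTools}

For $y\in[-\infty,\infty]$, let $g_y(x)=\Phi(x\wedge y)\bar\Phi(x\vee y)/\phi(x)$.
This function is Lipschitz, and
\begin{equation}\label{eqStein}
xg_y(x)-g_y'(x)=1_{\{x>y\}}-\bar\Phi(y)\quad(x\ne y),\qquad
0\le g_y\le1,\qquad |xg_y(x)|\le1;
\end{equation}
see \citet[Lemmas 2.2 and 2.3]{CGS}. For infinite $y$ we have $g_y=0$.

Let $X$ have a density on $\mathbb R^d$ proportional to $\exp(-|x|^2/2-H(x))$,
where $H$ is smooth and convex, and let $f$ be $1$-Lipschitz. Then
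\begin{equation}\label{eqBL}
\operatorname{Var}f(X)\le1
\end{equation}
by \citet[Theorem 4.1]{BL}. When $H=0$ we also have the concentration inequality
\begin{equation}\label{eqConc}
\PP(|f(X)-\E f(X)|>x)\le2e^{-x^2/2},\qquad x>0;
\end{equation}
see \citet[Section 1.1]{LT}.

\subsection{Numbers of rejections in a block}\label{secCompare}

In this subsection $Z$ is any blocked array. For deterministic thresholds
$z\in[-\infty,\infty]^I$, put
\[
D_k(z)=\frac1{|B_k|}\sum_{i\in B_k}\bigl(1_{\{Z_i>z_i\}}-\bar\Phi(z_i)\bigr),
\qquad
\beta_n=\sup_z\,\E\sup_{k\ge n}|D_k(z)|.
\]
The next two propositions are the main steps of the classification.

\begin{proposition}\label{propUpper}
For all $n$, $\eps\in(0,1]$, $\delta>0$ and $s\in(0,1/2]$,
\begin{equation}\label{eqUpper}
\beta_n\le2\sqrt s+\frac2s\left[\delta+
2\left(\eps+\frac{\Gamma_n^*(\eps)}{\delta}\right)^{1/2}\right].
\end{equation}
Consequently, DCS implies that $\beta_n\to0$ and that $D_k(z)\to0$ a.s.\ for
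every $z$.
\end{proposition}

\begin{proposition}\label{propLower}
If DCS fails, there are $\eps>0$, an $\eps$-selection $(A_k)$ and a bounded,
continuous, odd function $\psi$ such that, with positive probability,
\[
\limsup_{k\to\infty}\frac1{|A_k|}\sum_{i\in A_k}\psi(Z_i)>0.
\]
\end{proposition}

Both proofs face the same obstacle. In a block chosen after seeing the data, a
few very large $Z_i$ can move a linear statistic while hardly changing a count.
The bound on $|xg_y(x)|$ controls this effect in Proposition~\ref{propUpper}, and
\eqref{eqBL} controls it in Proposition~\ref{propLower}. We now restate the two
results for p-values.

\begin{lemma}\label{lemBlock}
For constants $\theta_i\in\mathbb R$ and $\tau_i>0$, let
$p_i=p(\theta_i+\tau_iZ_i)$ and $X_i(t)=1_{\{p_i\le t\}}-\PP(p_i\le t)$.
\begin{enumerate}
\item[(i)] Under DCS, for any deterministic sets $C_k\subset B_k$,
\[
|B_k|^{-1}\sup_{t\in[0,1]}\Bigl|\sum_{i\in C_k}X_i(t)\Bigr|\to0\quad\text{a.s.}
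\]
\item[(ii)] Let all $\tau_i=1$ and fix $t\in(0,1)$. If
$|B_k|^{-1}\sum_{i\in B_k}X_i(t)\to0$ a.s.\ for every choice of $(\theta_i)$, then
DCS holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a deterministic sequence $(t_k)$, the sequence
$|B_k|^{-1}\sum_{i\in C_k}X_i(t_k)$ is a.s.\ of the form $D_k(z)$ in the one-sided
case and $D_k(z)-D_k(z')$ in the two-sided case, with infinite thresholds outside
the sets $C_k$. It tends to zero a.s.\ by Proposition~\ref{propUpper}. Fix an
integer $L$. By continuity there are $0=t_{k,0}<\cdots<t_{k,L}=1$ with
$|B_k|^{-1}\sum_{i\in B_k}\PP(p_i\le t_{k,l})=l/L$. By monotonicity in $t$, the
quantity in (i) exceeds the corresponding maximum over this grid by at most
$1/L$. Let $k\to\infty$ and then $L\to\infty$.

(ii) Take any $\eps$-selection, and let $\hat P_k$ be the empirical distribution
of $(Z_i)_{i\in A_k}$. Let $J$ be the open interval $\{x:p(x)>t\}$, and fix
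$x\in\mathbb R$. Put $\theta_i=-x$ on $A=\bigcup_kA_k$. Outside $A$, take
$\theta_i$ so large that $\sum_{i\notin A}\PP(p_i>t)<\infty$. Then
$\sum_{i\notin A}|X_i(t)|<\infty$ a.s., and the hypothesis gives
\begin{equation}\label{eqWindow}
\hat P_k(J+x)\to\int_{J+x}\phi\quad\text{a.s.}
\end{equation}
In the one-sided case this says that $\hat P_k((-\infty,y))\to\Phi(y)$ a.s.\ for
each $y$. In the two-sided case, each of $(-\infty,y)$ and $(y,\infty)$ is, up to
a countable set, a disjoint union of translates of $J$. Fatou's lemma and
\eqref{eqWindow} give $\liminf\hat P_k((-\infty,y))\ge\Phi(y)$ and
$\liminf\hat P_k((y,\infty))\ge\bar\Phi(y)$, so the same conclusion holds. Using
rational $y$, we see that a.s.\ $\hat P_k$ converges weakly to the standard Normal
law. Hence $\int\psi\,d\hat P_k\to0$ a.s.\ for every bounded, continuous, odd
$\psi$. By Proposition~\ref{propLower}, DCS holds.
\end{proof}

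\subsection{SLLN for the marginal multiple testing procedure}\label{secMarg}

The following classification is our main result.

\begin{theorem}\label{thmMain}
For the marginal MTP with an arbitrary correlation matrix $\bR$, the following
are equivalent.
\begin{enumerate}
\item[(a)] $\bR$ has DCS.
\item[(b)] For every $\bmu$, a.s.,
\[
\sup_{t\in[0,1]}\frac{|R_m(t)-\E R_m(t)|}{m}\to0
\quad\text{and}\quad
\sup_{t\in[0,1]}\frac{|V_m(t)-\E V_m(t)|}{m}\to0.
\]
\item[(c)] For every $t_0\in(0,1)$ and every $\bmu$ with
$\liminf_m m^{-1}\E R_m(t_0)>0$,
\[
\sup_{t\in[t_0,1]}|\FDP_m(t)-\FDR_m(t)|\to0\quad\text{a.s.}
\]
\item[(d)] There is a $t\in(0,1)$ such that $\FDP_m(t)-\FDR_m(t)\to0$ a.s.\ for
every $\bmu$ with $\liminf_m\pi_{0,m}>0$.
\item[(e)] There is a $t\in(0,1)$ such that $m^{-1}(R_m(t)-\E R_m(t))\to0$ a.s.\
for every $\bmu$.
\end{enumerate}
\end{theorem}

Thus DCS is the weakest hypothesis on $\bR$ under which the conclusion of
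Theorem~1 of \citet{CD} holds. The uniform statements (b) and (c) also cover
thresholds chosen from the data. The condition on $\bmu$ in (c) holds whenever
$\liminf\pi_{0,m}>0$. For two-sided tests it always holds, because
$\PP(p_i\le t)\ge t$.

We next give a criterion that involves only variances. For a blocked array, let
\[
w_k(\eps)=\max_{A\subset B_k,\ |A|\ge\eps|B_k|}\ \min_{a\in\Delta(A)}a^\top\bR a,
\]
and read $e^{-c/0}$ as $0$.

\begin{theorem}\label{thmSeries}
A blocked array has DCS if
\begin{equation}\label{eqSeries}
\sum_k\exp\{-c/w_k(\eps)\}<\infty\qquad\text{for all }c>0\text{ and }\eps\in(0,1].
\end{equation}
If distinct blocks are uncorrelated, \eqref{eqSeries} is also necessary. For the
marginal MTP, all the statements of Theorem~\ref{thmMain} hold if
$\sum_k\exp(-c/\varpi_{2^k})<\infty$ for every $c>0$, and in particular if
\[
m^{-2}\|\bR_m\|_1=o(1/\log\log m).
\]
\end{theorem}

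\begin{proof}
Given an $\eps$-selection, take $a_k\in\Delta(A_k)$ of least variance. Then
$\PP(|Z(a_k)|>x)\le2\exp\{-x^2/(2w_k(\eps))\}$, and the Borel--Cantelli lemma and
Lemma~\ref{lemDCS} give DCS.

Conversely, assume DCS and uncorrelated blocks. Let $A_k$ attain $w_k(\eps)$, and
take $a_k$ from Lemma~\ref{lemDCS}. The $Z(a_k)$ are independent, have variances
at least $w_k(\eps)$, and tend to zero a.s. By the second Borel--Cantelli lemma,
$\sum_k\bar\Phi(x/\sqrt{w_k(\eps)})<\infty$ for all $x>0$. Since
$\inf_{u\ge0}e^{u^2}\bar\Phi(u)>0$, this gives \eqref{eqSeries}.

For dyadic blocks, equal weights show that
$w_k(\eps)\le4\eps^{-2}\varpi_{2^{k+1}}$. Finally, $\varpi_{2^k}=o(1/\log k)$
implies that $\exp(-c/\varpi_{2^k})\le k^{-2}$ for large $k$.
\end{proof}

Since $\varpi_m\ge\varpi_{2^k}/4$ for $m\in B_k$, the condition
$\sum_m\varpi_m/m<\infty$ implies $\sum_k\varpi_{2^k}<\infty$. So does the
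condition of \citet{Hou}. Both are therefore covered by Theorem~\ref{thmSeries}.

For stationary noise the blocks may be strongly dependent, but DCS can be read off
the spectrum. Let $\lambda_{1,m}\ge\cdots\ge\lambda_{m,m}$ be the eigenvalues of
$\bR_m$. For $m\ge3$, put
\[
d_m=\lceil\log\log m\rceil,\qquad \kappa_m=\frac1m\sum_{j\le d_m}\lambda_{j,m}.
\]

\begin{theorem}\label{thmStat}
Suppose that $\rho_{ij}$ depends only on $|i-j|$. Then the statements of
Theorem~\ref{thmMain} hold if and only if $\kappa_m\to0$.
\end{theorem}

\subsection{SLLN for the conditional multiple testing procedure}\label{secCondSLLN}

\begin{theorem}\label{thmCond}
In the setting of Section~\ref{secCond}, consider the statement that, for every
array of means, a.s.,
\begin{equation}\label{eqCondLaw}
\sup_{t\in[0,1]}
\frac{|R_m(t|\bfeta)-\E_{\mathbf v}R_m(t|\bfeta)|
+|V_m(t|\bfeta)-\E_{\mathbf v}V_m(t|\bfeta)|}{m}\to0.
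\end{equation}
For the adjusted conditional MTP, it holds if and only if $(v_{i,m}/\sigma_{i,m})$
has DCS. For the conditional MTP, it holds if this array has DCS and is
independent of the whole array $(\eta_{i,m})$. A sufficient condition for DCS is
$m^{-2}\|\bR_{\mathbf v,m}\|_1=o(1/\log m)$, where $\bR_{\mathbf v,m}$ is the
correlation matrix of $\mathbf v_m$.
\end{theorem}

\begin{proof}
The adjusted p-values have the form in Lemma~\ref{lemBlock}, with $\tau_{i,m}=1$
and $\theta_{i,m}=\mu_{i,m}/\sigma_{i,m}$. Apply part (i) with $C_m$ equal to the
$m$th row or to its true nulls, and part (ii) for the converse. For the
conditional MTP, condition on $(\eta_{i,m})$ and apply part (i) with
$\theta_{i,m}=(\mu_{i,m}+\eta_{i,m})/\mathrm{sd}(\zeta_{i,m})$ and
$\tau_{i,m}=\sigma_{i,m}/\mathrm{sd}(\zeta_{i,m})$. The last claim follows from
\eqref{eqSeries}, because $w_m(\eps)\le(\eps m)^{-2}\|\bR_{\mathbf v,m}\|_1$.
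\end{proof}

Unlike Theorem 3 of \citet{CD}, this result needs neither a uniform lower bound on
$\sigma_{i,m}$ nor closeness of the decompositions for different $m$. It does use
the stated assumptions on the joint law of the rows.

\section{Examples for which the SLLN fails or holds without PCS}\label{secExamples}

We first show that the rate in Theorem~\ref{thmSeries} is optimal, even when all
means are zero.

\begin{proposition}\label{propFail}
For every $c\in(0,1]$ there is a correlation matrix with
$\limsup_m\varpi_m\log\log m\le c$ such that, for $\bmu=\mathbf0$ and each
$t\in(0,1)$, a.s.\ $m^{-1}(R_m(t)-\E R_m(t))$ does not tend to zero.
\end{proposition}

\begin{proof}
Let $\xi_k$ and $e_i$ be independent standard Normal variables. Put
$s_k=c/\log(k+3)$ and
\[
Z_i=\sqrt{s_k}\,\xi_k+\sqrt{1-s_k}\,e_i,\qquad i\in B_k.
\]
Then $\varpi_m\le m^{-1}+m^{-1}\sum_ks_k|B_k\cap[1,m]|=(c+o(1))/\log\log m$.

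Let $f(x,\tau)=\PP(p(x+\tau e_1)\le t)$. Given $(\xi_k)$, the tests are
independent. By Hoeffding's inequality and the Borel--Cantelli lemma,
\[
2^{-k}\sum_{i\in B_k}1_{\{p_i\le t\}}
-f\bigl(\sqrt{s_k}\,\xi_k,\sqrt{1-s_k}\bigr)\to0\quad\text{a.s.}
\]
Now $\limsup_k\sqrt{s_k}\,\xi_k=\sqrt{2c}$ a.s., $f$ is continuous, and
$f(\sqrt{2c},1)>t$. So the proportion of rejections in $B_k$ does not tend to $t$,
and therefore neither does $m^{-1}R_m(t)$.
\end{proof}

In the other direction, no rate of decay of $\varpi_m$ is necessary.

\begin{proposition}\label{propSlow}
Every stationary sequence with a spectral density has DCS. In particular, for any
$\delta_m\to0$ there is a correlation matrix with DCS and $\varpi_m\ge\delta_m$
for all large $m$.
\end{proposition}

\begin{proof}
Let $f$ be the density with respect to normalized Lebesgue measure on the circle.
Splitting $f$ into $f\wedge\sqrt m$ and $(f-\sqrt m)^+$ writes $\bR_m$ as a sum of
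two positive semidefinite matrices. The first has operator norm at most $\sqrt m$,
and the second has trace $m\int(f-\sqrt m)^+$. Hence
$\kappa_m\le d_m/\sqrt m+\int(f-\sqrt m)^+\to0$, and Theorem~\ref{thmStat} applies.

For the second claim, take a convex sequence $\rho(l)$ decreasing from
$\rho(0)=1$ to $0$, with $\rho(m)\ge\delta_m$ for large $m$. It is the sequence of
Fourier coefficients of a density \citep[Theorem I.4.1]{Katz}, and
$\varpi_m\ge\rho(m)$.
\end{proof}

Two further examples explain the form of Theorem~\ref{thmMain}. First, the convex
combinations in Lemma~\ref{lemDCS} cannot be replaced by plain averages. Take
independent variables, except that the first $\lceil2^k/\sqrt{\log(k+3)}\rceil$
variables of each $B_k$ coincide. Averaging over the other members of a selection
shows that DCS holds. The plain block averages are independent with variances at
least $1/\log(k+3)$, so they do not tend to zero.

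Second, the law for $\bmu=\mathbf0$ does not imply the law for all means. Choose
integers with $m_{j+1}\ge2m_j$ and $\log\log m_j\ge2^j$, and consider the
stationary correlations $\rho(l)=\prod_{j\ge1}\cos(l/m_j^2)$. The spectral measure
is the law of $\sum_j\pm m_j^{-2}$ with independent fair signs, which has no
atoms. The sequence is thus ergodic \citep{Mar}, and the SLLN holds for
$\bmu=\mathbf0$. However, keeping only the first $j-1$ factors changes the entries
of $\bR_{m_j}$ by at most $m_j^{-2}$, and gives a correlation matrix of rank at
most $2^{j-1}\le d_{m_j}$. So $\kappa_{m_j}\to1$, and DCS fails.

\section{Discussion}\label{secDisc}

The conclusion of the strong law of \citet{CD} holds exactly when the quantities
$\Gamma_n(\eps)$ tend to zero. The norm $\|\bR_m\|_1$ gives a simple sufficient
condition, whose optimal order is $o(m^2/\log\log m)$, but
Propositions~\ref{propFail} and \ref{propSlow} show that its size does not decide
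the question.

The results have two limits. First, we use the joint Normality assumed in the
theorem of Chen and Doerge, whereas their proof needs only Normality of pairs.
Second, we classify the correlation matrices for which the law holds whatever the
unknown means are. The last example shows that the question for one prescribed
sequence of means has a different answer, and we do not characterize that case.

\appendix

\section{Proofs}\label{secProofs}

\subsection{Proof of Proposition~\ref{propUpper}}

Fix $z$ and $N\ge n$, and write $D_k=D_k(z)$. All sums and maxima over $k$ below
range over $n\le k\le N$. Let $\chi_k$ be the indicator that $D_k>0$ and that $k$
is the first index at which $\max_lD_l$ is attained. The $\chi_k$ are functions of
$Z$, with $\sum_k\chi_k\le1$ and $\max_kD_k^+=\sum_k\chi_kD_k$.

\textbf{Step 1}: linearization. Let $Z'$ be an independent copy of $Z$. Put
$r=\sqrt{1-s^2}$ and
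\[
W=rZ+sZ',\qquad U=sZ-rZ'.
\]
Then $W$ and $U$ are independent copies of $Z$, and $rU=sW-Z'$. Let
$y_i=rz_i-\sqrt s$ and $g_i=g_{y_i}$. Gaussian integration by parts gives
$\E[Z_i'g_i(W_i)\mid Z]=s\,\E[g_i'(W_i)\mid Z]$. Hence, by \eqref{eqStein},
\begin{equation}\label{eqId}
\E[rU_ig_i(W_i)\mid Z]=s\bigl\{\PP(W_i>y_i\mid Z)-\bar\Phi(y_i)\bigr\},
\end{equation}
and
\begin{equation}\label{eqDom}
|rU_ig_i(W_i)|\le s|W_ig_i(W_i)|+|Z_i'|g_i(W_i)\le1+|Z_i'|.
\end{equation}

Suppose that $z_i$ is finite. On $\{Z_i>z_i\}$ we have
$\PP(W_i>y_i\mid Z)\ge\Phi(s^{-1/2})\ge1-s/2$. Also, since $\phi\le0.4$,
$|x|\phi(x)\le1/4$ and $\log(1/r)\le s^2$,
\[
|\bar\Phi(y_i)-\bar\Phi(z_i)|\le0.4\sqrt s+\int_r^1|z_i|\phi(uz_i)\,du
\le0.4\sqrt s+s^2/4.
\]
For $s\le1/2$ we have $s/2+0.4\sqrt s+s^2/4\le\sqrt s$. So \eqref{eqId} yields
\[
1_{\{Z_i>z_i\}}-\bar\Phi(z_i)\le\sqrt s+s^{-1}\E[rU_ig_i(W_i)\mid Z].
\]
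This also holds, trivially, for infinite $z_i$. Multiplying by $\chi_k/|B_k|$,
summing and taking expectations, we obtain
\begin{equation}\label{eqLin}
\E\max_kD_k^+\le\sqrt s+\frac Ss,\qquad
S=\sum_k\frac1{|B_k|}\sum_{i\in B_k}\E[\chi_k\,rU_ig_i(W_i)].
\end{equation}

\textbf{Step 2}: use of $\Gamma_n^*$. For $i\in B_k$, define
\[
q_k=\E[\chi_k\mid W],\qquad u_i=\E[\chi_kU_i\mid W],
\]
and let
\[
A_k=\{i\in B_k:u_i>\delta q_k\},\qquad K=\{k:|A_k|\ge\eps|B_k|\}.
\]
These objects are functions of $W$, and $\sum_kq_k\le1$. The tuple
$(A_n,\ldots,A_N)$ takes finitely many values. For each value, apply
\eqref{eqGammaStar} to the selection that uses $A_k$ for $k\in K$ and $B_k$
otherwise. This gives $W$-measurable weights $a_k$, with $a_k\in\Delta(A_k)$ for
$k\in K$. Since $U$ is a copy of $Z$ independent of $W$, they satisfy
$\E[\max_kU(a_k)^+\mid W]\le\Gamma_n^*(\eps)$. Therefore
\[
\delta\sum_{k\in K}q_k\le\sum_{k\in K}\sum_{i\in A_k}a_{k,i}u_i
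=\E\Bigl[\sum_{k\in K}\chi_kU(a_k)\Bigm|W\Bigr]\le\Gamma_n^*(\eps).
\]
It follows that, a.s.,
\begin{equation}\label{eqSmall}
\sum_kq_k\frac{|A_k|}{|B_k|}\le\eps+\frac{\Gamma_n^*(\eps)}\delta.
\end{equation}

\textbf{Step 3}: the bound on $S$. Split each expectation in \eqref{eqLin}
according to whether $i\in A_k$. Conditioning on $W$ and using $0\le rg_i\le1$, we
get
\[
\E[1_{\{i\notin A_k\}}\chi_k\,rU_ig_i(W_i)]
=\E[1_{\{i\notin A_k\}}rg_i(W_i)u_i]\le\delta\,\E q_k.
\]
These terms contribute at most $\delta$ to $S$. By \eqref{eqDom} and the
Cauchy--Schwarz inequality, the other terms contribute at most
\[
\Bigl(\sum_k\frac1{|B_k|}\sum_{i\in B_k}\E[\chi_k(1+|Z_i'|)^2]\Bigr)^{1/2}
\Bigl(\E\sum_k\chi_k\frac{|A_k|}{|B_k|}\Bigr)^{1/2}.
\]
The first factor is at most $2$, because $\chi_k$ is independent of $Z'$. In the
second, conditioning on $W$ replaces $\chi_k$ by $q_k$, and \eqref{eqSmall}
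applies. Hence
\[
S\le\delta+2\bigl(\eps+\Gamma_n^*(\eps)/\delta\bigr)^{1/2}.
\]

Insert this into \eqref{eqLin} and let $N\to\infty$. Replacing $(Z,z)$ by
$(-Z,-z)$ changes $D_k$ into $-D_k$ a.s., so the same bound holds for the negative
parts. Adding the two bounds gives \eqref{eqUpper}. Under DCS, let $n\to\infty$,
then $\eps,\delta\to0$, and then $s\to0$, to get $\beta_n\to0$. Since
$\sup_{k\ge n}|D_k|$ decreases in $n$, it tends to zero a.s. \qed

\subsection{Proof of Proposition~\ref{propLower}}

Take $\eps$, $c$, $(A_k)$ and $(K_j)$ from \eqref{eqBad}. Put
\[
b=c/4,\qquad L=\frac{1+b^2}{2b},\qquad \psi(x)=(-L)\vee(x\wedge L),\qquad
S_k=\frac1{|A_k|}\sum_{i\in A_k}\psi(Z_i).
\]
Fix $K=K_j$. We will bound $\E\max_{k\in K}S_k^+$ from below by a positive
constant that depends only on $c$.

\textbf{Step 1}: optimal weights. Choose $\lambda>0$ with
$\lambda^{-1}\log(1+|K|)\le c/2$. Let $(a_k)_{k\in K}$ minimize the continuous
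function
\[
\E\log\Bigl(1+\sum_{k\in K}e^{\lambda Z(a_k)}\Bigr)
\]
over the compact set $\prod_{k\in K}\Delta(A_k)$. Put
\[
Y_k=Z(a_k),\qquad
\chi_k=\frac{e^{\lambda Y_k}}{1+\sum_{l\in K}e^{\lambda Y_l}},\qquad
q_k=\E\chi_k>0.
\]
Let $\E_k$ denote expectation under the probability measure
$q_k^{-1}\chi_k\,d\PP$, and let $b_k=\E_kY_k$. Move $a_k$ towards the point mass at
$i\in A_k$. The right derivative of the objective is
$\lambda\E[\chi_k(Z_i-Y_k)]$; differentiation under the expectation is allowed
because the difference quotients are bounded by $\lambda|Z_i-Y_k|$. By minimality,
\begin{equation}\label{eqMean}
\E_kZ_i\ge b_k\qquad\text{for all }i\in A_k.
\end{equation}

Represent the finitely many variables involved as $Z_i=\langle h_i,G\rangle$,
where $G$ is a standard Normal vector and the $h_i$ are unit vectors. Then
$-\log\chi_k$ is a smooth convex function of $G$. So \eqref{eqBL} gives
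\begin{equation}\label{eqVar}
\E_k(Z_i-\E_kZ_i)^2\le1\qquad\text{for all }i\in A_k.
\end{equation}

\textbf{Step 2}: the mass of the blocks with $b_k\ge b$. Let
$M=\max_{k\in K}Y_k^+$. Then $\E M\ge c$ by \eqref{eqBad}. As $M$ is a
$1$-Lipschitz function of $G$, \eqref{eqBL} gives $\E M^2\le(\E M)^2+1$. Let
$\mathcal H\le\log(1+|K|)$ be the Shannon entropy of the probability vector formed
by the $\chi_k$ and $1-\sum_k\chi_k$. Then
\[
\sum_{k\in K}\chi_kY_k
=\lambda^{-1}\log\Bigl(1+\sum_{k\in K}e^{\lambda Y_k}\Bigr)-\lambda^{-1}\mathcal H
\ge M-c/2.
\]
Thus $\sum_{k\in K}q_kb_k\ge\E M-c/2$. Let $K'=\{k\in K:b_k\ge b\}$. The indices
outside $K'$ contribute at most $c/4$ to this sum. By the Cauchy--Schwarz
inequality,
\[
\frac{\E M}4\le\E M-\frac{3c}4\le\sum_{k\in K'}q_kb_k
\le\E\Bigl[M\sum_{k\in K'}\chi_k\Bigr]
\le(\E M^2)^{1/2}\Bigl(\sum_{k\in K'}q_k\Bigr)^{1/2}.
\]
Hence $\sum_{k\in K'}q_k\ge c_1$, where $c_1=c^2/\{16(1+c^2)\}$.

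\textbf{Step 3}: truncation. Let $k\in K'$ and $i\in A_k$, and put
$X=Z_i-\E_kZ_i+b$. By \eqref{eqMean}, $X\le Z_i$. The function $\psi$ is
nondecreasing, and $\psi(x)\ge x-(x-L)^+\ge x-x^2/(4L)$. With \eqref{eqVar}, this
gives
\[
\E_k\psi(Z_i)\ge\E_k\psi(X)\ge b-\frac{1+b^2}{4L}=\frac b2.
\]
Therefore
\[
\E\max_{k\in K}S_k^+\ge\E\sum_{k\in K'}\chi_kS_k
=\sum_{k\in K'}q_k\E_kS_k\ge\frac{c_1b}2.
\]
Since $\min K_j\to\infty$, we have $\E\sup_{k\ge n}S_k^+\ge c_1b/2$ for all $n$.
By bounded convergence, $\E\limsup_kS_k^+\ge c_1b/2>0$. \qed

\subsection{Proof of Theorem~\ref{thmMain}}

\textbf{(a) implies (b).} Let $Q$ be the set of all indices or the set of true
nulls. With $X_i(t)$ as in Lemma~\ref{lemBlock}, put
\[
e_k=2^{-k}\max_{m\in B_k}\ \sup_{t\in[0,1]}
\Bigl|\sum_{i\in Q,\ 2^k\le i\le m}X_i(t)\Bigr|.
\]
Fix an integer $L$. For each $l=0,\ldots,L$, apply Lemma~\ref{lemBlock}(i) to the
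intersection of $Q$ with the first $\lfloor l2^k/L\rfloor$ elements of $B_k$.
Every initial segment of $B_k$ differs from one of these $L+1$ segments by at most
$2^k/L+1$ elements, and $|X_i(t)|\le1$. So $\limsup e_k\le1/L$ a.s., and hence
$e_k\to0$ a.s. For $m\in B_k$,
\[
\frac1m\sup_{t\in[0,1]}\Bigl|\sum_{i\in Q,\ i\le m}X_i(t)\Bigr|
\le\sum_{j\le k}2^{j-k}e_j,
\]
which tends to zero a.s.

\textbf{(b) implies (c).} There is a $c>0$ with $\E R_m(t)\ge cm$ for all
$t\ge t_0$ and all large $m$. So (b) gives
\[
\sup_{t\in[t_0,1]}\Bigl|\FDP_m(t)-\frac{\E V_m(t)}{\E R_m(t)}\Bigr|\to0
\quad\text{a.s.}
\]
This supremum is at most $1$, so its expectation also tends to zero. Hence
$\FDR_m(t)-\E V_m(t)/\E R_m(t)\to0$ uniformly on $[t_0,1]$, and (c) follows.

\textbf{(c) implies (d).} This holds because $\E R_m(t)\ge m\pi_{0,m}t$.

\textbf{(d) implies (e).} Fix the threshold $t$ of (d). Call a random sequence
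\emph{stable} if its difference from some deterministic sequence tends to zero
a.s. For a uniformly bounded stable sequence, bounded convergence shows that the
deterministic sequence can be taken to be the sequence of expectations.

First take $\theta_i=0$ for even $i$ and $\theta_i=i$ for odd $i$. By the
Borel--Cantelli lemma, a.s.\ all but finitely many odd hypotheses are rejected.
With $x_m=V_m(t)/m$, we get
\[
\FDP_m(t)=\frac{x_m}{x_m+1/2}+o(1)\le\frac12+o(1)\quad\text{a.s.}
\]
So $x_m=\FDP_m(t)/\{2-2\FDP_m(t)\}+o(1)$ is stable by (d). Thus $x_m\to t/2$ a.s.

Next keep the even means at zero, and give the odd indices arbitrary nonzero
means. This does not change $x_m$. Since $\FDP_m(t)\ge x_m\to t/2$, (d) shows that
$m^{-1}R_m(t)$, which eventually equals $x_m/\FDP_m(t)$, is stable. Subtracting
$x_m$, we find that
\[
\frac1m\sum_{i\le m,\ i\text{ odd}}1_{\{p_i\le t\}}
\]
is stable. This remains true if some odd means are zero: replacing each such
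$\theta_i$ by $2^{-i}$ changes only finitely many decisions a.s., again by the
Borel--Cantelli lemma. The same argument applies with the parities exchanged.
Adding the two sums proves (e).

\textbf{(e) implies (a).} Subtracting the centered counts at $m=2^{k+1}-1$ and
$m=2^k-1$ gives $2^{-k}\sum_{i\in B_k}X_i(t)\to0$ a.s.\ for every $(\theta_i)$. Now
apply Lemma~\ref{lemBlock}(ii). \qed

\subsection{Proof of Theorem~\ref{thmStat}}

\textbf{Part 1}: $\kappa_m\to0$ implies DCS. By Birkhoff's theorem,
$m^{-1}\sum_{i\le m}Z_i^2$ converges a.s. Its mean is $1$, and its variance is
\[
2m^{-2}\operatorname{tr}(\bR_m^2)\le2\lambda_{1,m}/m\le2\kappa_m.
\]
So the limit is $1$, and the vectors $\mathbf x_k=2^{-k/2}(Z_i)_{i\in B_k}$ satisfy
$|\mathbf x_k|\to1$ a.s.

Let $m=2^k$ with $k\ge2$. By stationarity, $\mathbf x_k$ has covariance matrix
$\bR_m/m$. Write $\mathbf x_k=\mathbf x_k'+\mathbf x_k''$, where $\mathbf x_k'$ is
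the orthogonal projection onto the first $d_m$ eigenvectors. The covariance matrix
of $\mathbf x_k''$ has trace $1-\kappa_m$, and its largest eigenvalue $\ell_k$
satisfies
\[
\ell_k\le\kappa_m/d_m=o(1/\log k).
\]
The norm $|\mathbf x_k''|$ is a $\sqrt{\ell_k}$-Lipschitz function of a standard
Normal vector. So $\E|\mathbf x_k''|\to1$ by \eqref{eqBL}, and then
$|\mathbf x_k''|\to1$ a.s.\ by \eqref{eqConc} and the Borel--Cantelli lemma. It
follows that
\[
|\mathbf x_k'|^2=|\mathbf x_k|^2-|\mathbf x_k''|^2\to0\quad\text{a.s.}
\]

For an $\eps$-selection, the average of the $Z_i$ over $A_k$ is
$\langle\mathbf y_k,\mathbf x_k\rangle$, where
$\mathbf y_k=2^{k/2}|A_k|^{-1}1_{A_k}$ and $|\mathbf y_k|^2\le1/\eps$. The term
$\langle\mathbf y_k,\mathbf x_k'\rangle$ tends to zero a.s.\ by the last display.
The term $\langle\mathbf y_k,\mathbf x_k''\rangle$ is centered Normal with variance
at most $\ell_k/\eps=o(1/\log k)$, so it also tends to zero a.s. By
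Lemma~\ref{lemDCS}, DCS holds.

\textbf{Part 2}: DCS implies $\kappa_m\to0$. Suppose that $\kappa_m\ge3\delta>0$
for infinitely many $m$. We show that $\beta_n$ does not tend to zero, so that DCS
fails by Proposition~\ref{propUpper}. Take such an $m$, large, and put
\[
d=d_m,\qquad n=\lfloor\tfrac14\log_2m\rfloor,\qquad K=\{n,\ldots,2n-1\}.
\]
Then $d/\log n\to1$ as $m\to\infty$, and the blocks $B_k$ with $k\in K$ lie in
$[1,\sqrt m]$. For numbers $f_i$, write
$\operatorname{Av}_if_i=n^{-1}\sum_{k\in K}2^{-k}\sum_{i\in B_k}f_i$.

\textbf{Step 1}: common factors for these blocks. Let $G$ consist of the first $d$
principal components of $(Z_1,\ldots,Z_m)$, standardized, with those of zero
variance omitted. It is a standard Normal vector of dimension between $1$ and $d$.
The numbers $r_i=|\E[Z_iG]|^2$, $i\ge1$, lie in $[0,1]$, and
$\sum_{i\le m}r_i=m\kappa_m$. For each $i\le\sqrt m$,
\[
\frac1m\sum_{l=0}^{m-1}r_{i+l}\ge\kappa_m-m^{-1/2}\ge2\delta.
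\]
Hence some shift $l$ has $\operatorname{Av}_ir_{i+l}\ge2\delta$. The sequence
$\tilde Z_i=Z_{i+l}$ has the same law as $Z$. Put $b_i=\E[\tilde Z_iG]$. Then
$\tilde Z_i=\langle b_i,G\rangle+e_i$, where $e_i$ is centered Normal and
independent of $G$. Since $|b_i|^2=r_{i+l}\le1$,
\begin{equation}\label{eqLoad}
\operatorname{Av}_i1_{\{|b_i|^2\ge\delta\}}\ge\delta.
\end{equation}

\textbf{Step 2}: random signs. Let $\xi_k$, $k\in K$, be independent copies of $G$,
independent of $Z$. Let $\hat k$ maximize $\langle\xi_k,G\rangle$ over $K$. With
$\sgn0=0$, define
\[
T=\E\Bigl[2^{-\hat k}\sum_{i\in B_{\hat k}}
\sgn\langle b_i,\xi_{\hat k}\rangle\,\sgn\tilde Z_i\Bigr].
\]
Given $(\xi_k)$, the signs $\alpha_i=\sgn\langle b_i,\xi_k\rangle$, $i\in B_k$,
are deterministic. Then $2^{-k}\sum_{i\in B_k}\alpha_i\sgn\tilde Z_i$ is a.s.\
equal to $2D_k(z)-2D_k(z')$, computed from $\tilde Z$. Here $z_i=0$ when
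$\alpha_i=1$, $z_i'=0$ when $\alpha_i=-1$, and all other thresholds are infinite.
Therefore
\begin{equation}\label{eqTupper}
T\le4\beta_n.
\end{equation}

\textbf{Step 3}: a lower bound on $T$. Condition on $Z$ and let $u=G/|G|$. Write
$\xi_{\hat k}=Mu+\xi^\perp$ with $\xi^\perp$ orthogonal to $u$. Then $\hat k$, $M$
and $\xi^\perp$ are conditionally independent. The index $\hat k$ is uniform on
$K$, $M$ is the maximum of $n$ independent standard Normal variables, and
$\xi^\perp$ is standard Normal on the orthogonal complement of $u$. Thus
$T=\operatorname{Av}_iT_i$, where
\[
T_i=\E\bigl[\sgn\bigl(M\langle b_i,u\rangle+\langle b_i,\xi^\perp\rangle\bigr)\,
\sgn\bigl(\langle b_i,G\rangle+e_i\bigr)\bigr].
\]
Given $(G,M)$, the variables $\langle b_i,\xi^\perp\rangle$ and $e_i$ are
independent and centered Normal, with variances at most $1$. Let $h=2\Phi-1$. For
any such variable $e$ and any real $x$, the number $\E\sgn(x+e)$ has the sign of
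$x$ and has modulus at least $h(|x|)$. As $\PP(M\le0)=2^{-n}$, we obtain
\[
T_i\ge\E\Bigl[1_{\{M>0\}}\,
h\Bigl(\frac{M|\langle b_i,G\rangle|}{|G|}\Bigr)\,
h\bigl(|\langle b_i,G\rangle|\bigr)\Bigr]-2^{-n}.
\]
The expectation on the right is nonnegative for every $i$. If $|b_i|^2\ge\delta$,
then
\[
\PP\bigl(|\langle b_i,G\rangle|\ge\sqrt\delta/2\bigr)\ge2\bar\Phi(1/2)>0.6.
\]
Also $\PP(|G|>2\sqrt d)\le1/4$ by Markov's inequality, and
$\PP(M<\sqrt d)=\Phi(\sqrt d)^n\to0$ because $d\sim\log n$. So for large $m$, with
probability at least $1/3$, we have $M>0$ and both arguments of $h$ are at least
$\sqrt\delta/4$. With \eqref{eqLoad} and \eqref{eqTupper}, this gives
\[
4\beta_n\ge T\ge\frac\delta3\,h(\sqrt\delta/4)^2-2^{-n}
\]
for infinitely many $n$. Hence $\beta_n$ does not tend to zero. \qed

\end{document}
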